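# A short proof of the isomorphic oracle inequalities for subgaussian classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Mendelson's exact and non-exact oracle inequalities for empirical risk minimization with the squared loss, in a compact, convex, symmetric subgaussian class and with a subgaussian target. The proof includes the underlying two-sided isomorphic estimates, and its deepest external ingredient is the scalar Bernstein inequality. The constants in the non-exact inequality depend on the ratio between the $\psi_2$ and $L_2$ norms of the noise, and we show that this dependence cannot be removed. Under Mendelson's skeleton, orthogonality and small-ball assumptions, we also give a short proof of the corresponding lower bound for the isomorphic method, in the range of parameters treated by the original argument.

## 1 Introduction

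An oracle inequality compares the risk of a function chosen from data with the smallest risk available in a given class. Let $F\subset L_2(\mu)$ be compact and convex, let $X$ have law $\mu$, and let $(X_i,Y_i)_{i=1}^N$ be independent copies of a pair $(X,Y)$. Write $P$ for expectation with respect to $(X,Y)$ and $P_N$ for the empirical mean. Set $\ell_f=(f(X)-Y)^2$, and let $f^*$ and $\hat f$ minimize $P\ell_f$ and $P_N\ell_f$ over $F$, respectively. The noise and the excess loss are
$$\xi=f^*(X)-Y,\qquad \mathcal L_f=\ell_f-\ell_{f^*}.$$
A bound $P\ell_{\hat f}\le A\,P\ell_{f^*}+\phi$ is called exact when $A=1$ and non-exact when $A>1$.

The isomorphic method of Bartlett and Mendelson [3] obtains such bounds by showing that empirical and true means are comparable above some level $\lambda$. In other words, one bounds
$$R(\ell,\lambda)=\sup_{P\ell_f\ge\lambda}\left|\frac{P_N\ell_f}{P\ell_f}-1\right|
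\qquad\text{or}\qquad
R(\mathcal L,\lambda)=\sup_{P\mathcal L_f\ge\lambda}\left|\frac{P_N\mathcal L_f}{P\mathcal L_f}-1\right|.$$

Mendelson [13] carried this out for symmetric classes that are $L$-subgaussian, meaning that $\|f-h\|_{\psi_2}\le L\|f-h\|_{L_2}$ for all $f,h\in F\cup\{0\}$. His levels are fixed points of the canonical gaussian process $(G_f)$. Let $D$ be the unit ball of $L_2(\mu)$, and put
$$w(T)=\mathbb E\sup_{f\in T}G_f,\qquad H(r)=w(2F\cap rD),\qquad d_F=\sup_{f\in F}\|f\|_{L_2}.$$
We assume that $d_F>0$. Fix any $Q\ge1$ (a particular $Q=Q(L)$ is used in [13]). For $k>0$ define
$$\rho_k=\inf\{0<\rho\le d_F:\ H(\rho)\le\rho\sqrt k/Q\},\tag{1.1}$$
with $\rho_k=d_F$ when the set is empty. Let $k^*$ be the least positive integer for which it is nonempty.

Our aim is a simple proof of the main theorem of [13].

**Theorem A.** *Let $F$ be a compact, convex, symmetric, $L$-subgaussian class. Let $\|Y\|_{\psi_2}\le1$, $N\ge k^*$ and $0<\eta<1$. Put $\kappa=\|\xi\|_{\psi_2}/\|\xi\|_{L_2}$, or $\kappa=1$ if $\xi=0$. The following statements hold with positive constants $c_0,c_1$ depending only on $L,\eta,\kappa$, and $c_2,c_3$ depending only on $L,\eta$.*

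1. *Let $\phi_1=c_0(\rho_{c_1N}^2+1/N)$. Then $R(\ell,\phi_1)\le\eta$ with probability at least $1-2e^{-c_1N}$. With probability at least $1-e^{-c_1N}$,*
$$P\ell_{\hat f}\le(1+\eta)P\ell_{f^*}+\phi_1.$$

2. *Let $k^*\le k\le c_2N$ and $\phi_2=\max\{\rho_k^2,\,c_3k/N\}$. With probability at least $1-e^{-k}$,*
$$R(\mathcal L,\phi_2)\le\eta\qquad\text{and}\qquad P\ell_{\hat f}\le P\ell_{f^*}+\phi_2.$$
*In particular, if $k_1$ is the largest integer in $[k^*,c_2N]$ with $\rho_{k_1}^2\ge c_3k_1/N$, the residual term is $\rho_{k_1}^2$, with probability at least $1-e^{-k_1}$.*

This contains Theorem 5.4 of [13], the precise form of Theorem A there, in which all constants may depend on $\|\xi\|_{\psi_2}$ and $\|\xi\|_{L_2}$. The introduction of [13] states the result without dependence on the noise. Part 2 confirms that version for the exact inequality. For the non-exact inequality it is false, as Remark 4.2 shows.

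There is also a short proof of the companion lower bound.

**Theorem B.** *Let $F$ and $Y$ be as in Theorem A. Assume that $\mathbb EYf(X)=0$ for all $f\in F$, and that $\Pr(|Y|\le s)\le\gamma s$ for all $s>0$. Given $\alpha,B>0$, there are positive $c_4,c_5,c_6$, depending only on $L,Q,\gamma,\alpha,B$, with the following property. Suppose that*
$$k^*\le k\le c_4N,\qquad 0<\rho_k\le c_5\sqrt{k/N},$$
*and that $F\cap\rho_kD$ has a skeleton, that is, a subset $\mathcal A$ with $\log|\mathcal A|\le Bk$ and $w(\mathcal A)\ge\alpha\,w(F\cap\rho_kD)$. Then, for $0<\lambda\le\rho_k^2/9$,*
$$\mathbb ER(\mathcal L,\lambda)\ge1\qquad\text{and}\qquad\Pr\big(R(\mathcal L,\lambda)\ge1\big)\ge c_6.$$

This is Theorem B of [13] in the range $k^*\le k\lesssim N$, $\lambda\lesssim\rho_k^2$ covered by its proof. The structural result on coordinate cubes (Theorem C there) is not needed, and we do not treat it.

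The original proof of Theorem A combines a decomposition of random coordinate projections, a chaining bound for Bernoulli product processes, symmetrization and the majorizing measures theorem. Later treatments, such as [10], rely on bounds for quadratic and multiplier processes. These were developed by generic chaining in [9, 15, 6, 4, 14].

The simplest earlier approach to the quadratic process that we know, and the closest to ours, is that of Liaw, Mehrabian, Plan and Vershynin [11], who follow Schechtman [17]. They show that the difference between the empirical and true norms has subgaussian increments, treating in turn one vector, two unit vectors and two arbitrary vectors. They then invoke Talagrand's comparison theorem [18] and a chaining tail bound from [6].

We keep their strategy of checking increments separately for small and large deviations. The simplification comes from three points.

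1. We divide the quadratic process by $\sqrt{1+\Delta}$, where $\Delta$ is *its own supremum*. All increments are then subgaussian, by one application of Bernstein's inequality and one of Cauchy–Schwarz.
2. We prove the required comparison inequality directly in its high-probability form, using Jensen's inequality. No admissible sequences or majorizing measures enter. This step builds on the recent work [16, 21, 8], as explained in Section 3.1.
3. We adjoin the noise to the class as one extra coordinate. A single quadratic estimate then controls every term of the loss, and no multiplier inequality is needed.

Section 3 contains the quadratic estimate, and Section 4 deduces Theorem A. Theorem B is proved in Section 5.

## 2 Notation

The letters $c,C,C_1,\dots$ denote positive absolute constants unless a dependence is indicated. A Hilbert space norm is written $|\cdot|$, and $w(T)$ is defined as above for subsets of any Hilbert space. We make the customary separability assumption that suprema can be computed along countable subsets. Thus it is enough to bound them uniformly over finite subsets.

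For $p=1,2$, let $\|v\|_{\psi_p}=\inf\{s>0:\mathbb E\exp(|v/s|^p)\le2\}$. We use the elementary inequalities
$$\|v\|_{L_2}\le\|v\|_{\psi_2},\qquad \mathbb Ev^4\le2\|v\|_{\psi_2}^4,\qquad\|uv\|_{\psi_1}\le\|u\|_{\psi_2}\|v\|_{\psi_2}.$$
Also, if $\Pr(|v|>x)\le2e^{-cx^2}$ for all $x>0$, then $\|v\|_{\psi_2}\le C/\sqrt c$. Bernstein's inequality (see [20, Chapter 2]) states that
$$\Pr\big(|(P_N-P)v|>s\|v\|_{\psi_1}\big)\le2\exp(-cN\min\{s^2,s\}),\qquad s>0.\tag{2.1}$$

The function $H$ is nondecreasing. Since $2F$ is convex and contains $0$, $H(r)/r$ is nonincreasing. Hence, whenever the set in (1.1) is nonempty,
$$H(r)\le r\sqrt k\qquad\text{for every positive }r\ge\rho_k.\tag{2.2}$$

## 3 A bound on the quadratic process

Both oracle inequalities will follow from the next estimate, which is a form of the known bounds in [15, 6, 4].

**Theorem 3.1.** *Let $T$ be a subset of the unit ball of a Hilbert space, with $0\in T$. Let $(u_t)_{t\in T}$ be functions of $(X,Y)$ such that $u_0=0$ and $\|u_t-u_s\|_{\psi_2}\le|t-s|$ for all $s,t\in T$. If $k\ge\max\{1,w(T)^2\}$, then with probability at least $1-e^{-k}$,*
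$$\sup_{t\in T}|(P_N-P)u_t^2|\le C\left(\sqrt{\frac kN}+\frac kN\right).$$

We may assume that $T$ is a finite subset of $\mathbb R^n$.

### 3.1 Processes with subgaussian increments

**Lemma 3.2.** *Let $T$ be a finite subset of the unit ball of $\mathbb R^n$, with $0\in T$. Let $(Z_t)_{t\in T}$ satisfy $Z_0=0$ and $\|Z_t-Z_s\|_{\psi_2}\le|t-s|$ for all $s,t\in T$. If $k\ge\max\{1,w(T)^2\}$, then with probability at least $1-e^{-k}$,*
$$\max_{t\in T}|Z_t|\le20\sqrt k.$$

This is the tail form of Talagrand's comparison theorem. Recent proofs of the comparison in expectation are due to Liu [12] (see also [19]) and to Khribch and Chérief-Abdellatif [8]. The latter also report a related note of Zhivotovskiy.

As in [21, 8], we observe a point of $T$ in gaussian noise at every scale. Inequality (3.1) below is a dyadic version of the area identity of Pathak and Zhivotovskiy [16] and Zadik [21]. Expressing entropy through estimation errors is in the spirit of [7], and chaining with relative entropy appears in [2, 1]. We use nearest points and one explicit reference measure in place of priors and posteriors. This gives a pointwise bound, and with it the probability estimate.

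**Proof.** Let $\beta_j=2^j\sqrt k$, and let $\Pi:\mathbb R^n\to T$ be the nearest point map, with ties broken in a fixed order. For a sequence $(y_j)_{j\ge1}$ in $\mathbb R^n$, put $p_0=0$ and $p_j=\Pi(y_j)$. Consider the following laws on such sequences:

- under $\nu_t$, for $t\in T$, the $y_j$ are independent with laws $\mathcal N(t,\beta_j^{-2}I)$;
- under $\nu$, the law of $y_j$ given $y_1,\dots,y_{j-1}$ is $\mathcal N(p_{j-1},\beta_j^{-2}I)$.

Fix $t\in T$ and set $e_j=\int|p_j-t|^2\,d\nu_t$. Note that $e_0\le1$.

*The errors.* For a standard gaussian vector $g$, let
$$\Psi_j=\mathbb E\max_{s\in T}\Big(\langle g,s-t\rangle-\frac{\beta_j}2|s-t|^2\Big).$$
Then $0\le\Psi_j\le w(T)$, and the maximum is attained at $s=\Pi(t+g/\beta_j)$. Using this point as a competitor in $\Psi_{j-1}$ gives $\Psi_{j-1}\ge\Psi_j+\beta_je_j/4$ for $j\ge1$. Therefore
$$\sum_{j\ge0}\beta_je_j\le\sqrt k+4w(T)\le5\sqrt k.\tag{3.1}$$

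*The entropies.* The density $\Lambda_j$ of the law of $(y_1,\dots,y_j)$ under $\nu_t$, relative to its law under $\nu$, satisfies
$$\log\Lambda_j=\frac12\sum_{i=1}^j\beta_i^2\big(|y_i-p_{i-1}|^2-|y_i-t|^2\big).$$
Under $\nu_t$, the vector $y_i-t$ is centered and independent of $p_{i-1}$. Thus
$$K_j:=\int\log\Lambda_j\,d\nu_t=\frac12\sum_{i=1}^j\beta_i^2e_{i-1}.$$
Exchanging the order of summation and using (3.1),
$$\sum_{j\ge1}2^{-j}K_j=2\sqrt k\sum_{i\ge0}\beta_ie_i\le10k.\tag{3.2}$$

*The change of measure.* Define
$$U_j=\beta_j|Z_{p_j}-Z_{p_{j-1}}|-\frac{\beta_j^2}4|p_j-p_{j-1}|^2,\qquad W=\sum_{j\ge1}2^{-j}\int e^{U_j}\,d\nu.$$
The random variable $W$ depends on the process $Z$ but not on $t$. Since $U_j\le|Z_{p_j}-Z_{p_{j-1}}|^2/|p_j-p_{j-1}|^2$, with $0/0=0$, the increment assumption and Fubini's theorem give $\mathbb EW\le2$.

For each realization of $Z$, Jensen's inequality gives
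$$\int U_j\,d\nu_t-K_j=\int\log\frac{e^{U_j}}{\Lambda_j}\,d\nu_t\le\log\int e^{U_j}\,d\nu.$$
Multiply by $2^{-j}$ and sum. By concavity of the logarithm, (3.2), and the bound $\int|p_j-p_{j-1}|^2d\nu_t\le2(e_j+e_{j-1})$,
$$\sqrt k\sum_{j\ge1}\int|Z_{p_j}-Z_{p_{j-1}}|\,d\nu_t\le\log W+10k+\frac{\sqrt k}2\sum_{j\ge1}\beta_j(e_j+e_{j-1}).$$
The last term is at most $15k/2$, by (3.1). Since $T$ is finite and $e_j\to0$, we have $\nu_t(p_j\ne t)\to0$. By telescoping, the left side is therefore at least $\sqrt k|Z_t|$. As $t$ was arbitrary,
$$\sqrt k\max_{t\in T}|Z_t|\le\log W+18k.$$
Finally, Markov's inequality shows that $W\le2e^k\le e^{2k}$ with probability at least $1-e^{-k}$. ∎

### 3.2 Self-normalization

**Proof of Theorem 3.1.** Put
$$\Delta=\max_{t\in T}|(P_N-P)u_t^2|,\qquad Z_t=\frac{\sqrt N\,(P_N-P)u_t^2}{\sqrt{1+\Delta}}.$$
Fix $s\ne t$, and let $a=(u_t-u_s)/|t-s|$ and $b=u_t+u_s$. Then $\|a\|_{\psi_2}\le1$, $\|b\|_{\psi_2}\le2$, and
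$$V:=\frac{|Z_t-Z_s|}{|t-s|}=\frac{\sqrt N\,|(P_N-P)(ab)|}{\sqrt{1+\Delta}}.$$

If $0<x\le6\sqrt N$, discard the denominator and apply (2.1) to obtain $\Pr(V>x)\le2e^{-cx^2}$.

If $x>6\sqrt N$, note that $P_Nb^2\le4(1+\Delta)$ and $|P(ab)|\le2$. By Cauchy–Schwarz, $V\le2(NP_Na^2)^{1/2}+2\sqrt N$. Since $\mathbb E\exp(NP_Na^2)\le2^N$,
$$\Pr(V>x)\le\Pr(NP_Na^2>x^2/9)\le2^Ne^{-x^2/9}\le e^{-x^2/12}.$$

Thus $\|Z_t-Z_s\|_{\psi_2}\le C_1|t-s|$. By Lemma 3.2, with probability at least $1-e^{-k}$,
$$\frac{\Delta}{\sqrt{1+\Delta}}\le z:=20C_1\sqrt{\frac kN}.$$
This implies $\Delta\le z+z^2$, as required. ∎

## 4 Upper bounds for empirical risk minimization

Let $F$ and $Y$ be as in Theorem A, and set $\sigma=\|\xi\|_{\psi_2}$. For $f\in F$ and $h=f-f^*\in2F$,
$$\mathcal L_f=h^2+2\xi h,\qquad\ell_f=h^2+2\xi h+\xi^2.$$
As $f^*$ minimizes the risk over a convex set, $P(\xi h)\ge0$. Consequently,
$$P\mathcal L_f\ge\|h\|_{L_2}^2,\qquad P\ell_f\ge\|h\|_{L_2}^2+\|\xi\|_{L_2}^2.\tag{4.1}$$
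This decomposition, and the rescaling used below, are as in [13, 10]. The next lemma controls all three terms at once.

**Lemma 4.1.** *Let $r>0$ and $k\ge1$ satisfy $H(r)\le r\sqrt k$, and set $\varepsilon=C_2L^2(\sqrt{k/N}+k/N)$. With probability at least $1-e^{-k}$, for every $h\in2F$ and $m=\max\{\|h\|_{L_2},r\}$,*
$$|(P_N-P)h^2|\le\varepsilon m^2,\qquad|(P_N-P)(\xi h)|\le\varepsilon\sigma m,\qquad|(P_N-P)\xi^2|\le\varepsilon\sigma^2.$$

**Proof.** For $h\in2F\cap rD$ and $\delta\in\{0,1\}$, set
$$t=\frac12\Big(\frac hr,\delta\Big)\in L_2(\mu)\oplus\mathbb R,\qquad u_t=\frac14\Big(\frac{h(X)}{Lr}+\delta\,\frac\xi\sigma\Big),$$
where $\xi/\sigma=0$ if $\sigma=0$. The set $T$ of these points contains $0$ and lies in the unit ball. Moreover, $w(T)\le(H(r)/r+1)/2\le\sqrt k$, and the triangle inequality gives $\|u_t-u_s\|_{\psi_2}\le|t-s|$.

Apply Theorem 3.1. For $h\in2F\cap rD$, the choice $\delta=0$ gives the first estimate. The choice $h=0$, $\delta=1$ gives the third, and the identity $2ab=(a+b)^2-a^2-b^2$ gives the second. For a general $h\in2F$, apply these estimates to $rh/m\in2F\cap rD$. ∎

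**Proof of Theorem A.** We use Lemma 4.1 with $k\le N$, so that $\varepsilon\le2C_2L^2\sqrt{k/N}$.

*The exact inequality.* Taking $f=0$ in (4.1) shows that $\|f^*\|_{L_2}\le\|Y\|_{L_2}\le1$, and hence $\sigma\le1+L$. Choose $c_2\le1\le c_3$ so that
$$2C_2L^2\Big(\sqrt{c_2}+\frac{2(1+L)}{\sqrt{c_3}}\Big)\le\eta.$$
By (2.2), Lemma 4.1 applies with $r^2=\phi_2$. If $P\mathcal L_f\ge r^2$, then (4.1) gives $r^2\le m^2\le P\mathcal L_f$. On the event of the lemma,
$$|(P_N-P)\mathcal L_f|\le\varepsilon(m^2+2\sigma m)\le\varepsilon\Big(1+\frac{2\sigma}r\Big)P\mathcal L_f\le\eta\,P\mathcal L_f.$$
Thus $R(\mathcal L,\phi_2)\le\eta$, and every such $f$ has $P_N\mathcal L_f>0$. Since $P_N\mathcal L_{\hat f}\le0$, it follows that $P\mathcal L_{\hat f}<\phi_2$.

*The non-exact inequality.* Let $k=2c_1N$, with $c_1\le1/2$ small enough that $\varepsilon(1+\kappa)^2\le\eta/3$. Set $c_0=\max\{4/c_1,8/\eta\}$ and $r^2=\phi_1$.

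We first check that $H(r)\le r\sqrt k$. If the set defining $\rho_{c_1N}$ is nonempty, this follows from (2.2). Otherwise $\rho_{c_1N}=d_F$, and since $N\ge k^*$,
$$H(r)\le H(2d_F)\le2d_F\sqrt N\le r\sqrt{c_1N}.$$

Suppose that $k\ge1$, and consider the event of Lemma 4.1. If $P\ell_f\ge r^2$, then (4.1) gives $m^2\le P\ell_f$ and $\sigma^2\le\kappa^2P\ell_f$. Therefore
$$|(P_N-P)\ell_f|\le\varepsilon(m+\sigma)^2\le\frac\eta3P\ell_f,$$
which is the required bound on $R(\ell,\phi_1)$. Moreover, either $P\ell_{\hat f}<\phi_1$, or
$$(1-\eta/3)P\ell_{\hat f}\le P_N\ell_{\hat f}\le P_N\xi^2\le(1+\eta/3)P\ell_{f^*}.$$
The oracle inequality follows because $(1+\eta/3)/(1-\eta/3)\le1+\eta$.

It remains to consider $k<1$, that is, $c_1N<1/2$. The assertion about $R(\ell,\phi_1)$ is then vacuous. By symmetry, $H(\rho)\ge\sqrt{2/\pi}\,\rho$ for $\rho\le d_F$, so $\rho_{c_1N}=d_F$. Hence, for every sample,
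$$P\ell_{\hat f}\le(\|\xi\|_{L_2}+2d_F)^2\le(1+\eta)P\ell_{f^*}+8d_F^2/\eta\le(1+\eta)P\ell_{f^*}+\phi_1.\qquad∎$$

**Remark 4.2.** The constants in part 1 cannot depend on $L$ and $\eta$ alone. Let $F$ consist of the constant functions with values in $[-1,1]$. This class is $2$-subgaussian, and $\rho_k=0$ for $k\ge Q^2$. Let $Y=1/2$ with probability $1/N$, and $Y=0$ otherwise. Then $\|Y\|_{\psi_2}\le1$, $P\ell_{f^*}\le1/(4N)$, and $\hat f$ is the mean of the $Y_i$.

Put $n=\lceil N^{2/3}\rceil$. The event $Y_1=\dots=Y_n=1/2$ has probability $N^{-n}=e^{-o(N)}$. On this event, for $N\ge2$,
$$P\ell_{\hat f}\ge\Big(1-\frac1N\Big)\Big(\frac n{2N}\Big)^2\ge\frac{N^{-2/3}}8.$$
So no bound $P\ell_{\hat f}\le C/N$ holds with probability $1-2e^{-cN}$ for all large $N$.

## 5 Lower bounds

Assume from now on the hypotheses of Theorem B. The main point is to bound the multiplier process from below on a finite set. In [13] this is done through Sudakov minoration for Bernoulli processes and the construction of an admissible sequence. We use instead Lindeberg's replacement of one summand at a time in a smoothed maximum, a device found, for example, in [5]. Since a constant factor may be lost, each replacement is an inequality with no error term.

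**Lemma 5.1.** *There is $\tau=\tau(L,\gamma)>0$ such that every finite nonempty $\mathcal A\subset\operatorname{span}(F)\cap\frac12D$ satisfies*
$$\mathbb E\max_{f\in\mathcal A}\sum_{i=1}^NY_if(X_i)\ge\tau\sqrt N\,w(\mathcal A)-\log|\mathcal A|.$$

**Proof.** Every $h\in\operatorname{span}(F)$ is a multiple of an element of $F$, so $\mathbb Eh^4\le2L^4\|h\|_{L_2}^4$. Put $p=1/(16L^4)$. The Paley–Zygmund inequality gives $\Pr(h^2\ge\|h\|_{L_2}^2/2)\ge2p$, while $\Pr(|Y|\le p/\gamma)\le p$. Hence, with $\theta=p\min\{1,p^2/(2\gamma^2)\}$,
$$\mathbb E\min\{Y^2h^2(X),1\}\ge\theta\|h\|_{L_2}^2\qquad\text{for }h\in\operatorname{span}(F)\cap D.\tag{5.1}$$
Set $\tau=\sqrt\theta/2$.

For $z\in\mathbb R^{\mathcal A}$, let $\Phi(z)=\log\sum_fe^{z_f}$. Fix $z$ and write
$$q_f=e^{z_f-\Phi(z)},\qquad\bar f=\sum_fq_ff,\qquad h_f=f-\bar f,\qquad v=\sum_fq_f\|h_f\|_{L_2}^2.$$
Then $\sum_fq_fh_f=0$ and $\|h_f\|_{L_2}\le1$. We have $e^x\ge1+x+\frac13\min\{x^2,1\}$ on $\mathbb R$, and $\log(1+x/3)\ge x/4$ on $[0,1]$. Since $\mathbb EY\bar f(X)=0$, these inequalities and (5.1) give
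$$\begin{aligned}\mathbb E\Phi\big(z+(Yf(X))_f\big)-\Phi(z)&=\mathbb E\log\sum_fq_fe^{Yh_f(X)}\\&\ge\frac14\sum_fq_f\,\mathbb E\min\{Y^2h_f^2(X),1\}\ \ge\ \tau^2v.\end{aligned}$$
On the other hand, by Jensen's inequality and the bound $e^x\le1+2x$ on $[0,1]$,
$$\mathbb E\Phi\big(z+\tau(G_f)_f\big)-\Phi(z)=\mathbb E\log\sum_fq_fe^{\tau G_{h_f}}\le\log\sum_fq_fe^{\tau^2\|h_f\|_{L_2}^2/2}\le\tau^2v.$$

Now replace the $N$ independent vectors $(Y_if(X_i))_f$, one at a time, by independent copies of $\tau(G_f)_f$. Conditioning on the other summands shows that no replacement increases the expectation of $\Phi$. Thus
$$\mathbb E\Phi\Big(\Big(\sum_{i=1}^NY_if(X_i)\Big)_f\Big)\ge\mathbb E\Phi\big(\tau\sqrt N(G_f)_f\big).$$
The claim follows from $\max_fz_f\le\Phi(z)\le\max_fz_f+\log|\mathcal A|$. ∎

**Proof of Theorem B.** Put
$$\rho=\rho_k,\qquad R=R(\mathcal L,\lambda),\qquad S=\sup_{f\in F\cap\rho D}P_N(Yf)\ge0.$$
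By orthogonality, $f^*=0$, $P\mathcal L_{\pm f}=\|f\|_{L_2}^2$ and $\mathcal L_{-f}-\mathcal L_f=4Yf$. Therefore $P_N(Yf)\le R\rho^2/2$ whenever $f\in F$ and $\rho/3\le\|f\|_{L_2}\le\rho$.

Fix $f_0\in F$ with $\|f_0\|_{L_2}=\rho$. For any $f\in F\cap\rho D$, the functions $f_\pm=(f\pm2f_0)/3$ belong to $F$ and have norms in $[\rho/3,\rho]$. Since $f=\frac32(f_++f_-)$,
$$R\ge\frac{2S}{3\rho^2}.\tag{5.2}$$

As $\rho>0$, definition (1.1) and the monotonicity of $H$ give $H(\rho)\ge\rho\sqrt k/Q$. Hence $w(F\cap\rho D)=H(2\rho)/2\ge\rho\sqrt k/(2Q)$. Apply Lemma 5.1 to $\mathcal A/(2\rho)$, where $\mathcal A$ is the skeleton. With $c'=\tau\alpha/(4Q)$,
$$\mathbb ES\ge\rho\Big(2c'\sqrt{\frac kN}-\frac{2Bk}N\Big)\ge c'\rho\sqrt{\frac kN},$$
provided that $c_4\le\min\{1,(c'/(2B))^2\}$. Take $c_5=c'/3$. Then (5.2) shows that $\mathbb ER\ge2$, and that $R\ge1$ on the event $\{S\ge\frac12\mathbb ES\}$.

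Finally, apply Lemma 4.1 with $r=\rho$, $\xi=-Y$ and $xk$ in place of $k$. For every $x\ge1$,
$$\Pr\big(S>2C_2L^2x\rho\sqrt{k/N}\big)\le e^{-x}.$$
Thus $\mathbb ES^2\le CL^4\rho^2k/N$, and the Paley–Zygmund inequality yields
$$\Pr(R\ge1)\ge\frac{(\mathbb ES)^2}{4\,\mathbb ES^2}\ge c_6.\qquad∎$$
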